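# A Limit on the Convergence Order of Constraint-Reduced MPC under Weakly Active Constraints, with a Matching Constraint-Selection Rule for Projection Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Algorithm CR-MPC of Laiu and Tits solves convex quadratic programs using a working set of constraints at each iteration. Its q-quadratic convergence was proved under strict complementarity. We ask how much of that rate the choice of working sets can save when strict complementarity fails.

Suppose the solution satisfies linear independence and the strong second-order condition, and has both a strongly and a weakly active constraint. Then no sequence of working sets gives quadratic primal–dual convergence. If the regularization matrix is positive definite, as it is by default, every run that converges to the primal–dual solution has primal error at least $\exp(-C\varphi^k)$, where $\varphi=(1+\sqrt5)/2$.

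This bound is sharp. When the regularization matrix equals a positive definite Hessian, as it does by default for Euclidean projections, a new selection rule attains order $\varphi$ from every strictly feasible start. For this we assume that active gradients are independent at all feasible points, that the corrector is used, and that the largest multiplier lies between the algorithm's two safeguards.

## 1 Introduction

We study the convex quadratic program

$$\min_{x\in\mathbb R^n}\ f(x):=\tfrac12x^THx+c^Tx\quad\text{subject to}\quad Ax\ge b, \tag{P}$$

where $H\succeq0$ and $A$ has rows $a_1^T,\dots,a_m^T$. With $s:=Ax-b$, its optimality conditions are

$$Hx+c=A^T\lambda,\qquad s,\lambda\ge0,\qquad s_i\lambda_i=0\quad(i=1,\dots,m).$$

A constraint active at the solution is *strongly active* if its multiplier is positive, and *weakly active* otherwise.

Constraint-reduced interior-point methods build each search direction from a subset of the constraints, the working set. They were developed for linear optimization in [12, 13, 14] and for (P) in [5, 7]. Algorithm CR-MPC of Laiu and Tits [7] is a regularized Mehrotra predictor–corrector method of this kind. It converges q-quadratically under a large class of selection rules, provided no constraint is weakly active. The identification technique behind the rule proposed in [7], due to Facchinei, Fischer and Kanzow [3], does not need that proviso. It is natural to ask whether the algorithm does.

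For unreduced Newton interior-point methods, the slowdown caused by weakly active constraints was analyzed by Monteiro and Wright [9] and by El-Bakry, Tapia and Zhang [2]. Superlinear convergence can be recovered by modifying the search direction [8, 10, 11]. For bound constraints, Heinkenschloss, Ulbrich and Ulbrich [4] and Kanzow and Klug [6] obtain quadratic convergence by changing the scaling of the weakly active components and projecting the step. Identification on degenerate problems is also the subject of the recent paper [1].

These results do not settle the question for CR-MPC. A constraint-reduced method can remove a weakly active constraint from its Newton system, so it escapes the known negative results. On the other hand, CR-MPC does not project, and it must assign multipliers to the constraints it omits.

The present paper leaves the iteration of [7] unchanged and optimizes over the working sets. Under linear independence and the strong second-order condition, with active constraints of both kinds, it establishes the following.

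- No choice of working sets yields quadratic primal–dual convergence. With a positive definite regularization matrix $R$, the r-order of a convergent run is at most $\varphi$. This holds on every such problem and from every start (Theorem 1).
- Order $\varphi$ is attained from every start by an explicit rule when $R=H\succ0$, under global linear independence and mild conditions on the parameters (Theorem 2). For other $R\succ0$, it is attained from an open set of starts under an eigenvector condition (Theorem 3).
- On a two-variable projection problem with the default parameters, the best possible iteration count for tolerance $\varepsilon$ is $\log_\varphi\log(1/\varepsilon)+O(1)$. Each of the four rules tested in [7] needs $\Omega(\log(1/\varepsilon))$ iterations there (Proposition 1).

Here is an informal account of where $\varphi$ comes from. Let $u$ be the primal error and $y$ the total slack of the strongly active constraints. An omitted weakly active constraint receives a multiplier of about $y/u$. That multiplier enters the residual, and through it the regularization parameter, so the next error is about $(y/u)u=y$. Meanwhile the step-size rule multiplies $y$ by about $u$. Hence $u_{k+2}\approx u_{k+1}u_k$, the recursion familiar from the secant method. The main task is to show that no other schedule of inclusions and omissions does better.

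Section 2 recalls the algorithm and states the results and the new rule. Section 3 treats the example, and Section 4 concludes. The proofs are in two appendices.

Norms are Euclidean unless marked otherwise. A subscript that is an index set selects components or rows, and $[\cdot]_\pm$ denote positive and negative parts. The vector of ones is $\mathbf 1$ and the identity is $\mathrm{Id}$. A superscript $+$ refers to the next iterate.

## 2 The Order of the Regularized, Constraint-Reduced MPC Iteration

### 2.1 Algorithm CR-MPC

The parameters are $\tau\in[0,1)$, $\omega,\varkappa\in(0,1)$, $\nu\ge2$, $0<\underline\lambda<\lambda^{\max}$, $\bar E>0$, and a matrix $R\succeq0$ with $H+R\succ0$. The defaults in [7] include $\tau=0.5$, $\underline\lambda=10^{-6}$, $\lambda^{\max}=10^{30}$ and $R=\mathrm{Id}$. For feasible $x$ and $\lambda\ge0$, the residual is

$$E(x,\lambda):=\big\|\big(Hx+c-A^T\lambda,\ \min\{s,\lambda\}\big)\big\|.$$

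Given $x$ with $s>0$, $\lambda>0$, and a working set $Q$, one iteration proceeds as follows.

**Predictor.** Set

$$\varrho:=\min\{1,E(x,\lambda)/\bar E\},\qquad W:=H+\varrho R,\qquad M:=W+\sum_{i\in Q}\frac{\lambda_i}{s_i}a_ia_i^T.$$

Let $\Delta x^a:=-M^{-1}\nabla f(x)$, $\Delta s^a:=A\Delta x^a$ and $r_i:=\Delta s_i^a/s_i$. Let $\tilde\lambda^a_i:=-\lambda_ir_i$ for $i\in Q$, and $\tilde\lambda_i^a:=0$ otherwise. Let $\alpha^a$ be the largest $\alpha\in[0,1]$ with $s+\alpha\Delta s^a\ge0$ and $\lambda_Q+\alpha(\tilde\lambda^a-\lambda)_Q\ge0$.

**Corrector.** Set $\sigma:=(1-\alpha^a)^3$, $\mu:=s_Q^T\lambda_Q/|Q|$ and

$$\Delta x^c:=M^{-1}\sum_{i\in Q}\Big(\frac{\sigma\mu}{s_i}+\lambda_ir_i(1+r_i)\Big)a_i,\qquad
\gamma:=\min\Big\{\gamma_1,\ \tau\frac{\|\Delta x^a\|}{\|\Delta x^c\|},\ \tau\frac{\|\Delta x^a\|}{\sigma\mu}\Big\}.$$

Here $\gamma_1$ is the largest $g\in[0,1]$ such that

$$f(x)-f(x+\Delta x^a+g\Delta x^c)\ge\omega\big(f(x)-f(x+\Delta x^a)\big).$$

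Terms with a zero denominator are ignored, and $\mu:=\gamma:=0$ if $Q=\emptyset$.

Put $\Delta x:=\Delta x^a+\gamma\Delta x^c$, $\Delta s:=A\Delta x$ and $t:=\gamma\sigma\mu$. Define $\tilde\lambda$ by $\tilde\lambda_i:=0$ for $i\notin Q$ and

$$\lambda_i\Delta s_i+s_i\tilde\lambda_i=t+\gamma\lambda_is_ir_i(1+r_i)\qquad(i\in Q). \tag{1}$$

**Update.** Let $\bar\alpha_p$ and $\bar\alpha_d$ be the suprema of the steps that keep $s+\alpha\Delta s$ and $\lambda_Q+\alpha(\tilde\lambda-\lambda)_Q$ nonnegative. Set

$$\alpha_\bullet:=\min\{1,\max\{\varkappa\bar\alpha_\bullet,\ \bar\alpha_\bullet-\|\Delta x\|\}\}\quad(\bullet=p,d),\qquad x^+:=x+\alpha_p\Delta x.$$

With $\chi:=\|\Delta x^a\|^\nu+\|[\tilde\lambda^a]_-\|^\nu$, set

$$\lambda_i^+:=\max\big\{\min\{\breve\lambda_i,\lambda^{\max}\},\ \min\{\chi,\underline\lambda\}\big\},\qquad
\breve\lambda_i:=\begin{cases}\lambda_i+\alpha_d(\tilde\lambda_i-\lambda_i),&i\in Q,\\ \mu^+/s_i^+,&i\notin Q,\end{cases} \tag{2}$$

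where $\mu^+:=(s_Q^+)^T\lambda_Q^+/|Q|$, or $0$ if $Q=\emptyset$.

Write $E_k:=E(x^k,\lambda^k)$. Let $\hat\lambda^k$ be whichever of $\lambda^k$ and $[\tilde\lambda]_+$ has the smaller residual at $x^k$, where $\tilde\lambda$ comes from iteration $k-1$ and $\hat\lambda^0:=\lambda^0$. The algorithm stops when $\hat E_k:=E(x^k,\hat\lambda^k)<\varepsilon$. Except when counting iterations, we take $\varepsilon=0$.

### 2.2 A Lower Bound for All Constraint-Selection Rules

**Assumption 1.** Problem (P) has a solution $x^*$ with multiplier $\lambda^*$ and active set $\mathcal A=I\cup D$, where $I:=\{i:\lambda_i^*>0\}$ and $D:=\mathcal A\setminus I$. The matrix $A_{\mathcal A}$ has full row rank, and $H$ is positive definite on $\mathcal K:=\ker A_I$.

This assumption makes $(x^*,\lambda^*)$ unique. Strict complementarity means $D=\emptyset$.

**Theorem 1.** *Suppose Assumption 1 holds with $I\ne\emptyset$ and $D\ne\emptyset$. Take any parameters, any starting point and any working sets for which $(x^k,\lambda^k)\to(x^*,\lambda^*)$.*

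*(i) If $R\succ0$, there is $C>0$ such that*

$$\|x^k-x^*\|\ge\exp(-C\varphi^k)\qquad\text{for all }k.$$

*(ii) For every admissible $R$, the convergence is not r-quadratic. That is, there are no $c_0,C>0$ with $\|(x^k-x^*,\lambda^k-\lambda^*)\|\le C\exp(-c_02^k)$ for all $k$.*

The working sets may be chosen with full knowledge of the solution and of all future iterates. The proof is in Appendix A.

The hypothesis $I\neq\emptyset$ cannot be dropped. Suppose $I=\emptyset$, $R=H\succ0$ and $Q=\emptyset$. Then $\Delta x=(x^*-x)/(1+\varrho)$, $\alpha_p\ge1-\|\Delta x\|$ and $\lambda_i^+\le\|\Delta x\|^\nu$, so local convergence is q-quadratic.

### 2.3 A Constraint-Selection Rule of Optimal Order

*Rule FFK* takes $Q_k:=\{i:s_i^k\le\sqrt{E_k}\}$. The new rule follows it until a constraint appears to be weakly active. It then starts a *trial*, made of four preparatory iterations followed by iterations on the strongly active constraints alone. It uses the estimates

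$$\mathcal A_k:=\{i:s_i^k\le\hat E_k^{1/2}\},\qquad I_k:=\{i\in\mathcal A_k:\hat\lambda_i^k>\hat E_k^{1/2}\}.$$

These estimates come from [3]. The idea of treating weakly active constraints as inactive comes from [4, 6].

**Rule S.** Initially $E_{\rm ref}:=\infty$.

1. Outside a trial, if $I_k\ne\mathcal A_k$ and $\hat E_k\le E_{\rm ref}/2$, set $E_{\rm ref}:=\hat E_k$ and begin a trial at $k$. Otherwise use Rule FFK.
2. A trial begun at $k$ uses
$$Q_k:=\emptyset,\qquad Q_{k+1}:=\mathcal A_k,\qquad Q_{k+2}:=I_k,\qquad Q_{k+3}:=I_k\cup J.$$
3. The set $J$ is empty if $I_k$ is. Otherwise it is computed from the slacks at iteration $k+3$. Let $y:=\sum_{i\in I_k}s_i$. Let $B$ be the first of the numbers $\max\{2,\log(1/y)\}^{3^l}$, $l=0,\dots,m$, for which no $s_i$ with $i\in\mathcal A_k\setminus I_k$ lies in $(By,B^3y]$. Set $J:=\{i\in\mathcal A_k\setminus I_k:s_i\le By\}$.
4. For $l=4,5,\dots$, use $Q_{k+l}:=I_{k+l}$ as long as $E_{k+l}\le2^{-l}$. When this test fails, the trial ends and item 1 applies.

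The number $B$ exists because the $m+1$ candidate intervals are disjoint.

**Theorem 2.** *Suppose that $R=H\succ0$, that the active rows of $A$ are linearly independent at every feasible point, that $\tau>0$, and that $\underline\lambda<\|\lambda^*\|_\infty<\lambda^{\max}$. Run CR-MPC with Rule S from any strictly feasible $x^0$ and any $\lambda^0>0$.*

*(i) If $D=\emptyset$, then $(x^k,\lambda^k)$ converges q-quadratically to $(x^*,\lambda^*)$.*

*(ii) If $D\neq\emptyset$, then $Q_k=I$ for all large $k$, and there are $c_0,C>0$ such that*

$$\|(x^k-x^*,\lambda^k-\lambda^*)\|\le C\exp(-c_0\varphi^k)\qquad\text{for all }k. \tag{3}$$

By Theorem 1, the r-order in case (ii) is exactly $\varphi$. The next result shows that sharpness is not confined to $R=H$.

**Theorem 3.** *Suppose Assumption 1 holds with $I,D\ne\emptyset$, and fix parameters with $R\succ0$ and $\|\lambda^*\|_\infty<\lambda^{\max}$. Suppose that $v^TRv/v^THv$ attains its maximum over $\mathcal K\setminus\{0\}$ at some $v$ with $A_Dv>0$. Then, with $Q_k\equiv I$, estimate (3) holds for a nonempty open set of starting points.*

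With a single weakly active constraint $j$, the condition on $v$ holds unless every maximizer is orthogonal to $a_j$. Theorems 2 and 3 are proved in Appendix B.

## 3 A Two-Variable Example

Consider the projection of $(-1,0)$ onto the nonnegative quadrant:

$$\min\ x_1+\tfrac12(x_1^2+x_2^2)\quad\text{subject to}\quad x\ge0. \tag{4}$$

Here $x^*=0$ and $\lambda^*=(1,0)$. For this problem the lower bound needs no convergence hypothesis, and it applies to the actual stopping test.

Four rules are compared in [7]:

- Rule R keeps the constraints with $s_i^k\le\delta_k$, where $\delta_k\ge\bar\delta\theta^k$ for parameters $\bar\delta>0$ and $\theta\in(0,1)$.
- Rule FFK is defined above.
- Rule JOT keeps at least $n$ constraints.
- Rule All keeps every constraint.

**Proposition 1.** *Apply CR-MPC with $R=\mathrm{Id}$ to (4) from any starting point. Let $N(\varepsilon)$ be the number of iterations before it stops. As $\varepsilon\to0$, with constants depending on the run:*

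*(i) every sequence of working sets has $N(\varepsilon)\ge\log_\varphi\log(1/\varepsilon)-O(1)$;*

*(ii) Rules R, FFK, JOT and All have $N(\varepsilon)=\Omega(\log(1/\varepsilon))$;*

*(iii) if $\tau>0$ and $\underline\lambda<1<\lambda^{\max}$, Rule S has $N(\varepsilon)\le\log_\varphi\log(1/\varepsilon)+O(1)$.*

Claim (iii) follows from Theorem 2. The other two are proved in Appendix A.

## 4 Conclusion

Strict complementarity cannot be removed from the quadratic convergence result of [7] by any change of selection rule. Under the hypotheses of Theorem 1(i), the order is limited to $\varphi$. Under those of Theorem 2, a change of rule alone reaches that limit, and it does so by eventually omitting constraints that are active at the solution.

The limit comes from the regularization update, the multipliers assigned to omitted constraints, and the step-size rule. It is a statement about CR-MPC rather than about interior-point methods in general. Rule S was designed to prove sharpness and has not been tested numerically. The optimal order remains open when $R$ and $H$ violate the eigenvector condition of Theorem 3.

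## Appendix

Assumption 1 is in force, with $I\neq\emptyset$. Translate so that $x^*=0$ and $f(x^*)=0$. Then $c=A^T\lambda^*$, and $s_i=a_i^Tx$ for $i\in\mathcal A$. Put

$$u:=\|x\|,\qquad y:=\sum_{i\in I}s_i,\qquad w:=u+\|\lambda_I-\lambda_I^*\|.$$

We write $p\lesssim q$, or $p=O(q)$, for a bound whose constant does not depend on the iteration. We write $p\asymp q$ for two-sided bounds. All estimates concern $x$ near $0$ and $0<\lambda\le\lambda^{\max}\mathbf 1$; the latter holds after one iteration.

Three results of [7] are used.

**(F1)** [7, Proposition 2] For every working set, $f(x^+)\le f(x)$.

**(F2)** [7, Lemma 2], going back to [3]. Near the solution, $E\gtrsim u+\|\lambda-\lambda^*\|$.

**(F3)** [7, Theorem 1(iv), Corollary 1, Section 3.1] Suppose in addition that the active rows are independent at every feasible point. Then Rule FFK gives $\inf_k\hat E_k=0$. If moreover $D=\emptyset$ and $\|\lambda^*\|_\infty<\lambda^{\max}$, it gives q-quadratic convergence.

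The function $E$ is Lipschitz and vanishes only at the solution. So (F2) and compactness give

$$\min\{1,\,u+\|\lambda-\lambda^*\|\}\lesssim E\lesssim u+\|\lambda-\lambda^*\|. \tag{5}$$

The definitions in Section 2.1 yield

$$Hx+W\Delta x^a=A^T(\tilde\lambda^a-\lambda^*),\qquad Hx+W\Delta x=A^T(\tilde\lambda-\lambda^*). \tag{6}$$

They also yield $\|\Delta x\|\asymp\|\Delta x^a\|$ and $0\le t\le\tau\|\Delta x^a\|$.

If $s+\Delta s\ge-\epsilon s$ with $\epsilon\ge0$, then $\bar\alpha_p\ge1-\epsilon$, and so $1-\alpha_p\le\epsilon+\|\Delta x\|$. We use this observation, and its analogues for $\alpha^a$ and $\alpha_d$, without further comment.

**Lemma 1.** *Let $d:=\min\{1,\|\Delta x\|\}$. Then $s_i^+\gtrsim ds_i$ for all $i$. For $i\in Q$,*

$$\Delta s_i\le-s_i/2\quad\Longrightarrow\quad\tilde\lambda_i\ge\lambda_i/4, \tag{7}$$

*and $s_i^+\lambda_i^+\gtrsim ds_i\lambda_i$.*

*Proof.* We have $s_i^+\ge(1-\alpha_p/\bar\alpha_p)s_i$. The factor is at least $1/2$ if $\bar\alpha_p\ge2$, and at least $\min\{1-\varkappa,\|\Delta x\|/2\}$ otherwise. In the same way, $\lambda_i^+\gtrsim d\lambda_i$ for $i\in Q$.

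Implication (7) follows from (1), because $t\ge0$ and $r(1+r)\ge-1/4$. Hence $s_i^+\ge s_i/2$ or $\lambda_i^+\ge\lambda_i/4$, which gives the last claim. ∎

**Lemma 2.**

*(a) $\|\Delta x\|\gtrsim y+u^2$.*

*(b) If $\|\Delta x\|\le1$, then $\tilde\lambda$ and $\tilde\lambda^a$ equal $\lambda^*+O(u+\|\Delta x\|)$.*

*(c) If $I\not\subseteq Q$, then $\lambda_i^+\gtrsim1$ for all $i$.*

*(d) Suppose $I\subseteq Q$ and $\lambda_i\gtrsim1$ for $i\in I$. Then $\|M^{-1}\|\lesssim1$, and some $q=O(y)$ satisfies $Mq=-A^T\lambda^*+O(y)$. Moreover $\Delta x$, $\tilde\lambda-\lambda^*$ and $\tilde\lambda^a-\lambda^*$ are $O(u)$, and*

$$s_i+\Delta s_i^a=O(ws_i),\qquad s_i+\Delta s_i=t/\lambda_i+O(ws_i)\qquad(i\in I). \tag{8}$$

*Proof.* (a) Since $H+A_I^TA_I\succ0$, we have $x^T\nabla f(x)=\lambda_I^{*T}s_I+x^THx\gtrsim y+u^2$. By (6),

$$x^T\nabla f(x)=-\sum_{i\in Q}\lambda_i\frac{a_i^Tx}{s_i}\Delta s_i^a-x^TW\Delta x^a\lesssim\|\Delta x^a\|,$$

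because $a_i^Tx/s_i$ equals $1$ on $\mathcal A$ and is $O(u)$ elsewhere.

(b) For $i\notin\mathcal A$, the definitions give $\tilde\lambda_i,\tilde\lambda_i^a=O(\|\Delta x\|)$. The remaining components are controlled by (6) and the full row rank of $A_{\mathcal A}$.

(c) Some $i\in I$ has $\tilde\lambda_i=0$. By (b), $\|\Delta x\|\gtrsim1$, so $\chi\gtrsim1$.

(d) We have $M\succeq H+c_1A_I^TA_I\succ0$ for a constant $c_1>0$. Choose $q=O(y)$ with $a_i^Tq=-s_i\lambda_i^*/\lambda_i$ for $i\in\mathcal A$. Then $Mq=-A^T\lambda^*+O(y)$, so $M(\Delta x^a-q)=O(u)$. Thus $\Delta x=O(u)$, and (b) applies.

Finally, $\lambda_i(1+r_i)=\lambda_i-\tilde\lambda_i^a$, and (1) can be written as

$$\lambda_i(s_i+\Delta s_i)=t+s_i(\lambda_i-\tilde\lambda_i)+\gamma s_ir_i(\lambda_i-\tilde\lambda_i^a).$$

These two identities give (8). ∎

## A Proof of Theorem 1 and Proposition 1

Consider a run as in Theorem 1, with $k$ large. Fix $j\in D$ and define

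$$\pi:=\min\{y,\ s_j\lambda_j\}\lesssim u.$$

Since $\lambda_j^k\to0$, Lemma 2(c) shows that $I\subseteq Q_k$ for large $k$. Hence Lemma 2(d) applies. Also, by (5), $\varrho\asymp u+\|\lambda-\lambda^*\|\to0$.

The first step bounds the decrease of $\pi$, whether or not $j$ is selected.

**Lemma 3.** *We have $\pi^+\gtrsim d\pi$. If $j\notin Q$, then $s_j^+\lambda_j^+\gtrsim y^+$, and so $\pi^+\gtrsim y^+$.*

*Proof.* Lemma 1 gives $y^+\gtrsim dy$ and settles the case $j\in Q$. Let $j\notin Q$. Since $\lambda_j^+<\lambda^{\max}$, (2) gives $s_j^+\lambda_j^+\ge\mu^+$. Also $\mu^+\gtrsim y^+$, because $I\subseteq Q$ and $\lambda_I^+\to\lambda_I^*>0$. ∎

Next we show that, when $y$ is small relative to $u$, neither the working set nor the corrector can cancel the error caused by regularization.

**Lemma 4.** *Let $R\succ0$. There is $\eta>0$ such that, for large $k$, $y\le\eta u$ implies $u^+\ge\eta\varrho u$.*

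*Proof.* Suppose not. Then along some subsequence $Q$ is constant and

$$y=o(u),\qquad u^+=o(\varrho u),\qquad x/u\to v.$$

Here $\|v\|=1$, $A_Iv=0$ and $A_Dv\ge0$. Consequently $v^THx\asymp u$ and $v^TRx\asymp u$. Put

$$L:=\{i\in Q\cap D:a_i^Tv>0\},\qquad N:=Q\setminus\mathcal A,\qquad\alpha:=\alpha_p.$$

Since $\alpha\Delta x=x^+-x$ and $\Delta x=O(u)$, we have $\alpha\gtrsim1$.

For $i\in L$ we have $s_i\asymp u$ and $s_i^+=o(u)$. So (7) gives $\tilde\lambda_i\ge\lambda_i/4>0$. Multiply the second equation in (6) by $\alpha v^T$, substitute $\alpha\Delta x=x^+-x$, and discard the terms from $L$. The result is

$$(1-\alpha)v^THx+\varrho\,v^TRx\le o(\varrho u)-\alpha\sum_{i\in N}\tilde\lambda_i\,a_i^Tv. \tag{9}$$

It remains to control the inactive constraints in the working set. For $i\in I$ we have $\alpha(s_i+\Delta s_i)\le s_i^+\lesssim u^+$. So (8) gives

$$t\lesssim u^++wy=o(\varrho u).$$

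For $i\in N$ we have $s_i\asymp1$ and $\lambda_i\lesssim\varrho$, and (1) reads

$$s_i\tilde\lambda_i=t-\lambda_i\big(\Delta s_i-\gamma(1+r_i)\Delta s_i^a\big). \tag{10}$$

Hence $\tilde\lambda_N=O(\varrho u)$, and (9) gives $1-\alpha\lesssim\varrho$. It follows that $\Delta x=-uv+o(u)$.

By (6) and linear independence, $\tilde\lambda-\lambda^*=o(u)$. In particular, $\lambda_i\le4\tilde\lambda_i=o(s_i)$ for $i\in L$. So $\lambda_i/s_i\to0$ on $L\cup N$, while $a_i^Tv=0$ on the rest of $Q$. Therefore $Mv=Hv+o(1)$. With $q$ from Lemma 2(d),

$$M(q-uv)=-\nabla f(x)+o(u),$$

and hence $\Delta x^a=-uv+o(u)$ as well.

Equation (10) now becomes

$$s_i\tilde\lambda_i=(1-\gamma)\lambda_iu\,a_i^Tv+o(\varrho u).$$

Since $\gamma\le1$, this gives $\tilde\lambda_i\,a_i^Tv\ge-o(\varrho u)$ for $i\in N$. Then (9) yields $\varrho\,v^TRx\le o(\varrho u)$, a contradiction. ∎

The next lemma converts one-step estimates into a bound on the order.

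**Lemma 5.** *Let $u_k,\pi_k$ be positive sequences tending to zero, with $\pi_k\lesssim u_k$. Suppose every large $k$ satisfies one of the following:*

- *(T1) $u^+\gtrsim u$ and $\pi^+\gtrsim\pi\max\{\pi,u^2\}$;*
- *(T2) $u^+\gtrsim\max\{\pi,u^2\}$ and $\pi^+\gtrsim\pi u$;*
- *(T3) $u^+\gtrsim u^2$, $\pi^+\gtrsim u^2$, and $k-1$ satisfies (T1) or (T2).*

*Then $u_k\ge\exp(-C\varphi^k)$ for some $C$.*

*Proof.* Put $X:=\log(1/u)$, $Z:=\log(1/\pi)$ and

$$V:=\min\{X+\varphi Z,\ \sqrt5X+Z\}.$$

In this proof, inequalities are understood up to additive constants. Thus $0\le X\le Z$. Recall that $\varphi^2=\varphi+1$, $\sqrt5=2\varphi-1$ and $\varphi\sqrt5=\varphi+2$.

Under (T1), $V^+\le\sqrt5X+Z+\min\{Z,2X\}$. Bounding the minimum by $Z$ gives

$$V^+\le\sqrt5X+2Z\le\varphi(X+\varphi Z).$$

Bounding it by $(\varphi-1)Z+(2-\varphi)2X$ gives

$$V^+\le3X+\varphi Z\le\varphi(\sqrt5X+Z).$$

So $V^+\le\varphi V$.

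Under (T2),

$$V^+\le\min\{Z,2X\}+\varphi(Z+X)=\varphi V.$$

Under (T3), $V_{k+1}\le2\varphi^2X_k$. Both (T1) and (T2) at $k-1$ imply $X_k\le\min\{Z_{k-1},2X_{k-1}\}$. Now $2\min\{Z,2X\}$ is at most $(2-\varphi)2X+\varphi Z$ and at most $2X+Z$, hence at most $V$. So $V_{k+1}\le\varphi^2V_{k-1}$.

Restoring the constants, $V_{k+1}\le\max\{\varphi V_k,\varphi^2V_{k-1}\}+C_1$ in all cases. Induction on $V_k+C_1/(\varphi-1)$ gives $X_k\le V_k=O(\varphi^k)$. ∎

**Proof of Theorem 1.** Call an iteration *short* if $u^+\ge u/2$, and *long* otherwise. Short iterations satisfy (T1), by Lemmas 2(a) and 3. In a long iteration $\|\Delta x\|\ge u/2$, so

$$\pi^+\gtrsim\pi u,\qquad s_i^+\gtrsim us_i\quad\text{for all }i. \tag{11}$$

(i) Every long iteration has $u^+\gtrsim u^2$. If $y\le\eta u$, this follows from Lemma 4 and $\varrho\gtrsim u$. Otherwise it follows from $u^+\gtrsim y^+\gtrsim uy$. There are three cases.

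1. Suppose $y\le\eta u$. Lemma 4 gives $u^+\gtrsim\varrho u\gtrsim\lambda_js_j\ge\pi$, so (T2) holds.
2. Suppose $j\in Q$. By (7), either $s_j^+\ge s_j/2\gtrsim\pi$, or $\lambda_j\le4\tilde\lambda_j\lesssim u$. In the second event, $\pi\lesssim us_j\lesssim s_j^+$. So $u^+\gtrsim\pi$, and (T2) holds.
3. Suppose $y>\eta u$ and $j\notin Q$. Lemma 3 gives $\pi^+\gtrsim y^+\gtrsim u^2$. It also gives $y^+\lesssim s_j^+\lambda_j^+=o(u^+)$, so this case cannot occur at two consecutive large indices. Hence (T3) holds.

Lemma 5 completes the proof of (i).

(ii) Suppose the stated bound holds. Then $\pi\le s_j\lambda_j\lesssim u\exp(-c_02^k)$, that is,

$$X_k\le Z_k-c_02^k+O(1).$$

Short iterations give $Z_{k+1}\le2Z_k+O(1)$. By (11), long ones give $Z_{k+1}\le2Z_k-c_02^k+O(1)$. There are infinitely many long iterations, since $2^ku_k\to0$. Therefore $2^{-k}Z_k\to-\infty$, contradicting $\pi_k\to0$. ∎

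**Proof of Proposition 1(i) and (ii).** The iterates are bounded, by (F1). For every $\lambda\ge0$,

$$|x_2-\lambda_2|+\min\{x_2,\lambda_2\}=\max\{x_2,\lambda_2\},\qquad|1+x_1-\lambda_1|+\min\{x_1,\lambda_1\}\ge x_1.$$

Hence $\hat E\gtrsim u$ and $\varrho\gtrsim u+\lambda_2$. It therefore suffices to bound $u_k$ from below.

The second row of (6) is

$$(1+\varrho)(x_2+\Delta x_2)=\varrho x_2+\tilde\lambda_2. \tag{12}$$

Let $h:=\min\{x_2,\lambda_2\}$. If $2\in Q$, substituting (12) into (1) gives

$$\tilde\lambda_2\big(\lambda_2+(1+\varrho)x_2\big)\ge\lambda_2x_2\Big(1-\frac{1+\varrho}4\Big)\ge\frac{\lambda_2x_2}2,$$

so $\tilde\lambda_2\ge h/6$. Thus $\tilde\lambda_2\ge0$ for every $Q$, and

$$x_2^+\ge\varrho x_2/2\gtrsim(u+\lambda_2)x_2. \tag{13}$$

(i) By (F1), either $u_k$ is bounded away from zero, and there is nothing to prove, or $u_k\to0$.

By Lemma 2(b), each late iteration falls into one of two cases. Either $\|\Delta x\|\gtrsim1$, and then $\lambda_1^+\gtrsim1$. Or $1\in Q$ and $\tilde\lambda_1\ge1/2$, and then $\lambda_1^+\ge\min\{\lambda_1,1/2\}$. So $\lambda_1^k\gtrsim1$.

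If $2\notin Q$, then (2) and Lemma 2(c) give $x_2^+\lambda_2^+\gtrsim\min\{x_1^+,x_2^+\}$. Together with Lemma 1, this shows that $\pi^+\gtrsim d\pi$ for every $Q$.

Short iterations therefore satisfy (T1). Long ones satisfy (T2), by (13) and $x_1^+\gtrsim ux_1$. Lemma 5 gives the claim.

(ii) If $2\in Q$, then (12) and $\tilde\lambda_2\ge h/6$ give $h^+\ge h/12$. If $2\notin Q$, then $\chi\ge(x_2/2)^\nu$, and (2) and (13) give $h^+\gtrsim x_2^\nu$.

Rules JOT and All never omit constraint 2. Rule R omits it only if $x_2^k>\bar\delta\theta^k$. Rule FFK omits it only if $x_2>\sqrt E\gtrsim\sqrt{x_2}$, that is, only if $x_2\gtrsim1$. In every case $u_k\ge h_k\gtrsim\theta_1^k$ for some $\theta_1>0$. ∎

## B Proof of Theorems 2 and 3

Until the proof of Theorem 2, assume $D\neq\emptyset$, $R\succ0$ and $\|\lambda^*\|_\infty<\lambda^{\max}$. Put

$$\zeta:=y\big/\min_{j\in D}s_j.$$

Let $P$ be the orthogonal projector onto $\mathcal K$, so that $x-Px=O(y)$. Define $T:\mathcal K\to\mathcal K$ by $v^THT\xi=v^TR\xi$ for all $v,\xi\in\mathcal K$. This operator is self-adjoint and positive definite in the $H$-inner product. Set

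$$\Phi:=\varrho T(\mathrm{Id}+\varrho T)^{-1}P.$$

Call an iterate *aligned* if, for fixed constants $c_2,C_2>0$,

$$a_j^T\Phi x\ge c_2\varrho s_j-C_2\varrho y\qquad(j\in D).$$

If $R=H$, then $T=\mathrm{Id}$ and every iterate is aligned.

**Lemma 6.** *Consider an iteration with $Q=I$ at an aligned iterate with $E$ sufficiently small.*

*(a) If $\zeta\lesssim1$, then*

$$x+\Delta x=\Phi x+O(Ey),\qquad w^+\lesssim Eu,\qquad\zeta^+w^+\lesssim E^2,\qquad\chi\lesssim u^2.$$

*If also $R=H$, then $\|\lambda_I^+-\lambda_I^*\|\lesssim\sqrt{y^+}$.*

*(b) If $\zeta$ is sufficiently small, then in addition*

$$\zeta^+\lesssim\zeta w/E,\qquad\zeta^+\lesssim E^+\lesssim w^++\zeta^++u^2.$$

*Proof.* By (5), $w\lesssim E\asymp\varrho$. Let $p$ be either $x+\Delta x^a$ or $x+\Delta x$. By (6),

$$v^T\big(Hp+\varrho R(p-x)\big)=0\qquad(v\in\mathcal K).$$

It follows that $p=\Phi x+O(\|A_Ip\|+\varrho y)$.

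(a) For the predictor, (8) gives $p=\Phi x+O(Ey)$. Alignment then gives

$$a_j^Tp\ge\big(c_2\varrho-O(E\zeta)\big)s_j\qquad(j\in D). \tag{14}$$

The multipliers in $Q$ do not block the step. So $1-\alpha^a\lesssim E$ and $t\lesssim E^3y$. By (8), the same expansion and (14) therefore hold for $p=x+\Delta x$.

In particular, $p=O(Eu)$, $\|\Delta x\|\asymp u$ and $1-\alpha_p\lesssim E$. Equation (6) gives $\tilde\lambda-\lambda^*=O(Eu)$. Since $\tilde\lambda^a\ge0$, we have $\chi\lesssim u^2$. Hence $\alpha_d=1$ and $\lambda_I^+=\tilde\lambda_I$. This proves $w^+\lesssim Eu$.

Next, $y^+\lesssim Ey$, while $s_j^+\gtrsim us_j$ by Lemma 1. So $\zeta^+\lesssim E/u$ and $\zeta^+w^+\lesssim E^2$.

If $R=H$, the left side of the second equation in (6) equals $H((1+\varrho)p-\varrho x)=O(Ey)$. So $\lambda_I^+-\lambda_I^*=O(y)$. The last claim follows because $y^+\gtrsim uy\gtrsim y^2$.

(b) For small $\zeta$, (14) gives $a_j^Tp\gtrsim Es_j$ for both directions. Only constraints in $I$ can then block a unit step. By (8), $1-\alpha^a\lesssim w$, $t\lesssim w^3y$ and $1-\alpha_p\lesssim w$.

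Thus $y^+\lesssim wy$ and $s_j^+\gtrsim Es_j$, so $\zeta^+\lesssim\zeta w/E\lesssim\zeta$. Since $\mu^+\asymp y^+$, (2) gives

$$\zeta^+\lesssim\max_{i\notin I}\lambda_i^+\lesssim\zeta^++u^2.$$

Now apply (5). ∎

**Lemma 7.** *Suppose $E_k+\zeta_k\le\epsilon$, with $\epsilon$ sufficiently small. As long as the working set is $I$ and the iterates are aligned at iterations $k,\dots,k+l-1$,*

$$E_{k+l}+\zeta_{k+l}\lesssim(C\epsilon)^{\varphi^{l-3}}.$$

*Proof.* Relabel $k$ as $0$. Lemma 6 gives $E_1+\zeta_1\lesssim\epsilon$ and $\zeta_1\lesssim E_1$. For $l\ge1$, as long as $E_l$ and $\zeta_l$ remain small, it gives

$$\zeta_{l+1}\lesssim E_{l+1}\lesssim w_l,\qquad w_{l+1}\lesssim E_lw_l.$$

So $w_1,w_2\lesssim\epsilon$, and $w_{l+1}\le C_3w_{l-1}w_l$ for $l\ge2$.

By induction, $C_3w_l\le(C\epsilon)^{F_l}$, where $F_l\ge\varphi^{l-2}$ is the $l$th Fibonacci number. The same induction maintains the required smallness. ∎

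We now show that the four preparatory iterations of Rule S reach the region covered by Lemma 7.

Under the hypotheses of Theorem 2, $\hat E_k\to0$ along a subsequence implies $(x^k,\hat\lambda^k)\to(x^*,\lambda^*)$ along it. Indeed, $x^k$ is bounded by (F1). If $\hat\lambda^k$ were unbounded, a limit of $\hat\lambda^k/\|\hat\lambda^k\|$ would give a linear dependence among active rows. By (F2), therefore,

$$\mathcal A_k=\mathcal A\quad\text{and}\quad I_k=I\qquad\text{whenever }\hat E_k\text{ is sufficiently small}. \tag{15}$$

**Lemma 8.** *Under the hypotheses of Theorem 2 with $D\ne\emptyset$, a trial begun with $\hat E_k$ sufficiently small never ends.*

*Proof.* Here $o(1)$ refers to $\hat E_k\to0$. By (F1), $u=o(1)$ throughout the trial. Within each stage, unmarked symbols refer to that stage's iteration.

*Iteration $k$, with $Q=\emptyset$.* By (2) and Lemma 2(c), $\lambda^+=\ell\mathbf 1$ with $1\lesssim\ell\le\underline\lambda$.

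*Iteration $k+1$, with $Q=\mathcal A$.* We show that the corrector makes $\zeta^+\lesssim1$.

By Lemma 2(d), $r_i=-\lambda_i^*/\ell+O(u)$ on $\mathcal A$. Since $\|\lambda^*\|_\infty>\underline\lambda$, the step $\alpha^a$ is bounded away from $1$. So $\sigma\gtrsim1$.

Let $S:=\|s_{\mathcal A}\|$, so that $\mu\asymp S\gtrsim y$. Choose $q'=O(S)$ with

$$a_i^Tq'=\sigma\mu/\ell+s_ir_i(1+r_i)\qquad(i\in\mathcal A).$$

Then $M(\Delta x^c-q')=-Wq'$, so $\Delta x^c=O(S)$. Also,

$$f(x)-f(x+\Delta x^a)\ge\tfrac12(\Delta x^a)^TM\Delta x^a\ge\tfrac12\sum_{i\in I}\ell s_ir_i^2\gtrsim y.$$

Since $f$ is locally Lipschitz, $\gamma_1\gtrsim y/S$. The other two terms defining $\gamma$ obey the same bound, because $\tau>0$ and $\|\Delta x^a\|\gtrsim y$. Hence $t\gtrsim y$.

By (1), $\Delta s_i=t/\ell+O(s_i)$ on $I$, and $\Delta s_j=t/\ell+O(us_j)$ on $D$. Thus $\alpha_p\gtrsim1$, $y^+\lesssim t$, and $s_j^+\gtrsim t$ on $D$. So $\zeta^+\lesssim1$.

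Finally, $\tilde\lambda=\lambda^*+O(u)$ gives $1-\alpha_d\lesssim u$. As $\chi,\mu^+\lesssim u$, we obtain $\lambda^+=\lambda^*+O(u)$ and $E^+=o(1)$.

*Iteration $k+2$, with $Q=I$.* By Lemma 6(a) and (2), the iterate entering iteration $k+3$ satisfies

$$w=o(1),\qquad\zeta w=o(1),\qquad\|\lambda_I-\lambda_I^*\|\lesssim\sqrt y, \tag{16}$$

and

$$\min\{1,y/s_i\}\lesssim\lambda_i\lesssim y/s_i+o(1)\qquad(i\notin I).$$

*Iteration $k+3$, with $Q=I\cup J$.* We have $B\to\infty$, and $B$ is at most a fixed power of $\log(1/y)$. If $J=\emptyset$, then $\zeta\le B^{-3}$ and $E=o(1)$. Lemma 6(b) then gives $E^++\zeta^+=o(1)$.

We prove the same when $J\neq\emptyset$. In that case,

$$s_Q=O(By),\qquad\lambda_j\gtrsim1/B\quad(j\in J),\qquad s_j>B^3y\quad(j\in D\setminus J).$$

By (5), $\varrho\gtrsim1/B$.

Put $\psi_i:=t/\lambda_i+\gamma s_ir_i(1+r_i)$. Multiplying (6) by $A_QH^{-1}$ and using (1) gives

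$$\Big(A_QH^{-1}A_Q^T+(1+\varrho)\operatorname{diag}\Big(\frac{s_i}{\lambda_i}\Big)_{i\in Q}\Big)(\tilde\lambda-\lambda^*)_Q
=s_Q+(1+\varrho)\Big(\psi_i-\frac{s_i\lambda_i^*}{\lambda_i}\Big)_{i\in Q}. \tag{17}$$

The matrix on the left has a uniformly bounded inverse. The same equation holds for $\tilde\lambda^a$ with $\psi=0$, so $\tilde\lambda^a-\lambda^*=O(By)$.

Hence $r_j=O(B^2y)$ on $J$, and $1+r_i=O(\sqrt y)$ on $I$. For $j\in D\setminus J$, (6) gives

$$(1+\varrho)(s_j+\Delta s_j^a)=\varrho s_j+O(By)\gtrsim B^2y. \tag{18}$$

It follows that $1-\alpha^a\lesssim\sqrt y$, and so $t\lesssim y^{3/2}\cdot By\lesssim y^2$. Then $\psi=O(By)$, and (17) gives $\tilde\lambda-\lambda^*=O(By)$. Thus (18) also holds for $\Delta s_j$.

On $J$, (1) gives $\Delta s_j=t/\lambda_j+O(B^2ys_j)$. With (8), these estimates show that $1-\alpha_p\lesssim w$ and

$$y^+\lesssim wy,\qquad s_j/2\le s_j^+\lesssim By\quad(j\in J),\qquad s_j^+\gtrsim B^2y\quad(j\in D\setminus J).$$

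By (16), $\zeta^+\lesssim\zeta w+w=o(1)$.

For the multipliers, $1-\alpha_d\lesssim B^2y+u=o(1)$ and $\chi=o(1)$. So $\lambda_Q^+=\lambda_Q^*+o(1)$. Also $\mu^+\lesssim By$, so $\mu^+/s_i^+=o(1)$ for every $i\notin Q$. Thus $E^+=o(1)$.

*Later iterations.* We have shown that $E_{k+4}+\zeta_{k+4}=o(1)$. Induction with Lemma 7 and (15) gives $E_{k+l}\le2^{-l}$ and $Q_{k+l}=I$ for all $l\ge4$. ∎

**Proof of Theorem 2.** If infinitely many trials begin, then $\hat E_k\to0$ along their starting indices. This contradicts (15) when $D=\emptyset$, and Lemma 8 when $D\ne\emptyset$. So only finitely many trials begin.

(i) If a trial never ends, then $E_k\to0$. For large $k$, both $I_k$ and the set chosen by Rule FFK then equal $\mathcal A$. So in all cases Rule S eventually coincides with Rule FFK, and (F3) applies.

(ii) Suppose no trial lasts forever. Then Rule FFK is used from some index on. By (F3) and (15), another trial would begin, a contradiction.

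So some trial never ends. Then $E_k\to0$, and $Q_k=I$ for large $k$. By (2), $\zeta_k\lesssim\max_{j\in D}\lambda_j^k\to0$. Lemma 7 and (5) give (3). ∎

**Proof of Theorem 3.** The maximizer $v$ is an eigenvector of $T$ for its largest eigenvalue. Write $Px=\xi v+x'$, with $x'$ $H$-orthogonal to $v$. When $\xi>0$, put $\kappa:=(x'^THx')^{1/2}/\xi$.

Since $A_Dv>0$, there is $\kappa_0>0$ with the following property. Every iterate with $\xi>0$, $\kappa\le\kappa_0$ and $\zeta$ small has $u\asymp\xi$ and $y\lesssim\zeta\xi$, and is aligned.

At such an iterate with $E$ small, Lemma 6 gives

$$Px^+=g(T)Px+O(Ey),\qquad g(z):=1-\alpha_p+\alpha_p\frac{\varrho z}{1+\varrho z}.$$

The function $g$ is increasing, and $g\gtrsim E$ on the spectrum of $T$. Hence $\xi^+>0$ and $\kappa^+\le\kappa+O(\zeta)$.

Start near the solution with $\xi>0$, $\kappa<\kappa_0/2$ and $E+\zeta<\epsilon$. By Lemma 7, the accumulated increase in $\kappa$ stays below $\kappa_0/2$ when $\epsilon$ is small. By induction all iterates are aligned, and (3) follows.

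These starting conditions define an open set. To see that it is nonempty, choose $q$ with $A_{\mathcal A}q=\mathbf 1$. For small $\delta>0$, the set contains $x=\delta v+\delta^2q$, $\lambda=\lambda^*+\delta\mathbf 1$. ∎
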